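# A Linear Programming Approach to Nearly Maximizing the Exact Marginal Likelihood of a Bounded Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal likelihood of the eigenvalues of a normal covariance matrix contains an integral over the orthogonal group, which is usually replaced by a Laplace approximation. We show that the exact likelihood can be nearly maximized without being evaluated. Suppose that the dimension $p$ and the degrees of freedom $n$ satisfy $p\le\gamma n$ with $\gamma<1$, and that the population eigenvalues lie in a fixed interval $[1/K,K]$. For large $n$, with high probability, a linear program of polynomial size returns a spectrum whose exact marginal log-likelihood is within $\sqrt n\,(\log n)^{O(1)}$ of the global maximum. Within that interval, ties, spikes and clusters are unrestricted. By contrast, when $\Sigma=I$ and $p/n\to\gamma\in(0,1)$, the sample eigenvalues and the isotonized Laplace estimator miss the maximum by order $n^2$. The proof shows that a spectrum nearly maximizes the likelihood whenever samples drawn from it closely reproduce the observed eigenvalues.

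Keywords: covariance matrix, eigenvalues, linear programming, Marčenko–Pastur equation, marginal likelihood.

## 1. Introduction

Let $S$ be the sample covariance matrix of a $p$-variate normal sample, so that $nS$ is Wishart with $n>p$ degrees of freedom and scale matrix $\Sigma$. Write $l_1\ge\dots\ge l_p$ and $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $S$ and $\Sigma$, and put $\Lambda=\operatorname{diag}(\lambda)$. The distribution of $l$ depends only on $\lambda$. The corresponding marginal likelihood, due to James [15], is

$$f(\lambda|l)=\prod_i\lambda_i^{-n/2}\int_{O(p)}\operatorname{etr}\Big(-\frac n2\Lambda^{-1}H\operatorname{diag}(l)H^T\Big)(dH).\tag{1}$$

Our subject is the maximization of (1) when $p$ is comparable to $n$.

We know of no polynomial-time algorithm that evaluates (1) in general. Anderson [3] gave its Laplace approximation for fixed $p$. Banerjee, Monni and Wells [7] isotonize the leading terms of the solution of the approximate likelihood equations, obtaining an estimator they call the IMMLE. Banerjee and Monni [6] use another approximation when $p>n$. Neither paper relates its estimator to the maximum of (1) in high dimension. The limit of $n^{-2}\log f$ is given by a variational problem [12], for which a numerical scheme is now available [19], but this determines $\log f$ only up to $o(n^2)$. Gibbs sampling has also been used to handle the unknown eigenvectors [25].

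A second line of work does not use the likelihood. El Karoui [11] inverts the Marčenko–Pastur equation by linear programming, Ledoit and Wolf [18] fit the quantiles that the equation predicts, and Kong and Valiant [17] match moments.

We show that the second approach nearly solves the first problem. For Gaussian data with $p\le\gamma n$, $\gamma<1$, and spectrum in a fixed interval $[1/K,K]$, a refinement of El Karoui's program comes within $\sqrt n(\log n)^{O(1)}$ of $\max\log f$ with high probability. When $p$ is proportional to $n$, the log-likelihood varies on the scale $n^2$, and our error per parameter tends to zero. For discrete distributions, an analogous likelihood obtained by summing over permutations was approximately maximized in [9, 2], by different methods and for arbitrary data. Our guarantee is for data from the model.

Section 2 collects the facts we need about (1) and the Marčenko–Pastur equation. Section 3 defines the estimator and states the main theorem, which Section 4 derives from three propositions. Section 5 compares the estimator with $l$ and the IMMLE, and Section 6 concludes. The propositions are proved in the appendices.

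## 2. Marginal distribution of the sample eigenvalues and the Marčenko–Pastur equation

Throughout, $L=\lceil\log n\rceil$, $n$ is sufficiently large, and we assume

$$p\le\gamma n,\qquad\lambda\in[1/K,K]^p,\tag{A}$$

for fixed $\gamma<1$ and $K\ge1$. "With high probability" means with probability at least $1-n^{-A}$, for any fixed $A$. Constants $c,C$, and those implied by $\asymp$, depend only on $\gamma,K,A$. With high probability $l_i\asymp\lambda_i$ for all $i$ [10].

The density of $l$ is [20]

$$q_\lambda(l)=c(n,p)\prod_il_i^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)\,f(\lambda|l).\tag{2}$$

The derivative $\partial\log f/\partial\lambda_i$ has the sign of $s_i-\lambda_i$, where $s_i\in[l_p,l_1]$ is a weighted average of $(H\operatorname{diag}(l)H^T)_{ii}$. Hence the maximum of $f(\cdot|l)$ over $(0,\infty)^p$ is attained in $[l_p,l_1]^p$.

As a function of $l$, $\log f$ is symmetric and convex. At an ordered vector its partial derivatives are therefore ordered, and they lie in $[-n/(2\lambda_p),0]$. Summation by parts gives, for ordered $y$ and $l$,

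$$|\log f(\lambda|y)-\log f(\lambda|l)|\le\frac n{\lambda_p}\|y-l\|_*,\qquad\|y\|_*=\max_k\Big|\sum_{i\le k}y_i\Big|.\tag{3}$$

Let $\mu$ be a finitely supported measure of mass $p$ on $[1/K,K]$. We identify $\lambda$ with $\sum_j\delta_{\lambda_j}$. Define

$$Z_\mu(w)=w+\frac1n\int\frac{tw}{w-t}\,d\mu(t).$$

We use the following facts from [22, 23], where $\mathbb C_+$ is the upper half-plane.

* For $z\in\mathbb C_+$, the equation $Z_\mu(\omega)=z$ has a unique solution $\omega_\mu(z)\in\mathbb C_+$. Moreover $m_\mu=-1/\omega_\mu$ is the Stieltjes transform $\int(s-z)^{-1}d\nu_\mu(s)$ of a probability measure $\nu_\mu$.
* If dimension and sample size grow in the ratio $p:n$ and the population spectral distribution tends to $\mu/p$, then $\nu_\mu$ is the limiting distribution of the sample eigenvalues, padded with zeros.
* The function $m_\mu$ extends continuously to $(0,\infty)$, where $\nu_\mu$ has density $\operatorname{Im}m_\mu/\pi$. The support $\mathcal S_\mu$ of this density lies between $(1-\sqrt\gamma)^2\min\operatorname{supp}\mu$ and $4\max\operatorname{supp}\mu$.
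* A point $x>0$ is outside $\mathcal S_\mu$ if and only if $x=Z_\mu(u)$ for a real $u\notin\operatorname{supp}\mu$ with $Z_\mu'(u)>0$. In that case $\omega_\mu(x)=u$.

An interval of $(0,\infty)$ disjoint from $\mathcal S_\mu$ is called a *gap*. For $x>0$, the observed and predicted counts are

$$N_l(x)=\#\{i:l_i>x\},\qquad\bar N_\mu(x)=n\,\nu_\mu((x,\infty)).$$

The empirical transforms are

$$m_l(z)=\frac1n\Big(\sum_i\frac1{l_i-z}-\frac{n-p}z\Big),\qquad\omega_l=-1/m_l.$$

We always write $z=x+i\eta$.

## 3. The Linear Programming Marginal Likelihood Estimator (LPMLE)

The unknown is a nonnegative measure $\mu$ of mass $p$ on the grid $n^{-3}\mathbb Z\cap[l_p/2,2l_1]$. It is subject to two families of linear constraints.

The first family asks that the Marčenko–Pastur equation hold to a data-dependent accuracy. Let $\mathcal Z$ consist of the points of the lattice $n^{-3}(\mathbb Z+i\mathbb Z)$ with

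$$l_p/2\le x\le10l_1,\qquad0<\eta\le2,\qquad n\eta^2|m_l'(z)|\ge L^5.$$

For $z\in\mathcal Z$ we require

$$|\operatorname{Re}(Z_\mu(\omega_l(z))-z)|,\ \ |\operatorname{Im}(Z_\mu(\omega_l(z))-z)|\ \le\ r(z):=\frac{L^4}{n\eta|m_l'(z)|}.\tag{4}$$

The second family reproduces the wide spacings of the data. Put $D=L^{11}/\sqrt n$, $l_0=2l_1$ and $l_{p+1}=l_p/2$. Call $k\in\{0,\dots,p\}$ *wide* if $l_k-l_{k+1}\ge6D$. For wide $k$, let $u_k^-=\omega_l(l_{k+1}+D)$ and $u_k^+=\omega_l(l_k-D)$. We delete the grid points in $[u_k^-,u_k^+]$ and require

$$\mu((u_k^+,\infty))=k,\qquad Z_\mu(u_k^-)\le l_{k+1}+2D,\qquad Z_\mu(u_k^+)\ge l_k-2D.\tag{5}$$

Given a feasible $\mu$, cut it from right to left into $p$ pieces of unit mass, and let $\hat\lambda_j$ be the mean of the $j$th piece. We call $\hat\lambda$ the LPMLE. It is positive and ordered by construction.

**Theorem 1. (The properties of the LPMLE)** *Assume (A) and $n\ge n_0(\gamma,K)$, and let $l\sim q_\lambda$. With probability at least $1-n^{-10}$, the constraints (4) and (5) are feasible, and every feasible $\mu$ gives an estimate $\hat\lambda$ such that*

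*a)* $\ \log f(\hat\lambda|l)\ge\max_{\lambda'\in(0,\infty)^p}\log f(\lambda'|l)-\sqrt n\,L^{28}$,

*b)* $\ \int\min(q_\lambda,q_{\hat\lambda})>2\exp(-\sqrt n\,L^{28})$,

*c)* $\ \sup_x|\bar N_{\hat\lambda}(x)-\bar N_\lambda(x)|\le L^7$.

Remark 1. The program has $O(n^3)$ variables and $O(n^6)$ constraints. The proof allows $l$ to be rounded to multiples of $n^{-3}$, and $\sqrt n$ to an integer. The coefficients are then rational numbers of polynomial length, so the LPMLE is computable in polynomial time. It does not use $K$ or $\gamma$.

Remark 2. The residual in (4) is El Karoui's [11]. The tolerance $r(z)$, the set $\mathcal Z$ and the constraints (5) are what we add in order to prove a).

Remark 3. Property b) gives a plug-in principle like that of [1]. With high probability $\hat\lambda\in[1/K',K']^p$ for a constant $K'\ge K$. Let $\theta(\lambda)$ take values in a metric space. Suppose that some estimator based on $S$ is within $\delta$ of $\theta$, except with probability $\exp(-\sqrt nL^{28})$, for every $\Sigma$ with spectrum in $[1/K',K']$. Then with high probability $\theta(\hat\lambda)$ is within $2\delta$ of $\theta(\lambda)$. Indeed, after a uniform random rotation of $S$, that estimator is a randomized function of $l$. If the conclusion failed, it would give a test between $q_\lambda$ and $q_{\hat\lambda}$ that contradicts b).

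Remark 4. If $p/n$ also stays away from zero, then c) implies $p^{-1}\sum_i|\hat\lambda_i-\lambda_i|\to0$ in probability. This follows by compactness, because $\nu_\mu$ determines $Z_\mu$ and hence $\mu$.

## 4. From matching eigenvalues to maximizing the likelihood

We say that ordered vectors $y$ and $l$ are *$(M,h)$-close* if

$$\sup_x|N_y(x)-N_l(x)|\le M\qquad\text{and}\qquad\max_i|y_i-l_i|\le h/10.$$

**Proposition 1. (The matching principle)** *Assume (A). Let $l\in[1/K,K]^p$ be any ordered vector, $M\ge L^3$, and $n^{-1/2}\le h\le1/(4K)$. Suppose that $y\sim q_\lambda$ is $(M,h)$-close to $l$ with probability at least $1/2$. Then, with $\varepsilon=nMhL+M^2/h$,*

*a)* $\ P_\lambda(\|y-l\|_*\le13Mh)\ge e^{-C\varepsilon}$,

*b)* $\ \log f(\lambda|l)\ge\max_{\lambda'}\log f(\lambda'|l)-C\varepsilon$.

Remark 5. No distribution is assumed for $l$, and the hypothesis can be checked by simulation. The principle therefore applies to a spectrum produced by any method.

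**Proposition 2. (The location of the sample eigenvalues)** *Assume (A) and let $l\sim q_\lambda$. With high probability,*

*a)* $\ \sup_x|N_l(x)-\bar N_\lambda(x)|\le CL^3$,

*b)* $\ N_l(x)=\bar N_\lambda(x)$ *whenever* $\operatorname{dist}(x,\mathcal S_\lambda)\ge CL^7/\sqrt n$,

*c) every point of $\mathcal S_\lambda$ is within $CL^{10}/\sqrt n$ of some $l_i$.*

Remark 6. Estimates like a) are proved in [16] for general entries, under regularity conditions on $\nu_\lambda$. We cannot assume such conditions, since we apply the proposition to $\hat\lambda$. Part b) is a uniform Gaussian version of exact separation [4]. The general inequalities of [5] confine the eigenvalues to a neighborhood of $\mathcal S_\lambda$ of width about $n^{-1/4}$.

Call an ordered vector *$\lambda$-regular* if its entries lie in $[c,C]$ and it satisfies a)–c) of Proposition 2, with fixed constants. The next result is deterministic.

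**Proposition 3. (The solutions of the linear program)** *Let $\lambda$ satisfy (A) and have its entries on the grid of the program, and let $l$ be $\lambda$-regular. Then $\lambda$ is feasible. For every feasible $\mu$,*

*a)* $\ \sup_x|\bar N_{\hat\lambda}(x)-N_l(x)|\le CL^6$,

*b) every $\hat\lambda$-regular vector is $(L^7,L^{19}/\sqrt n)$-close to $l$.*

Proposition 2 is proved in Appendix A, Proposition 1 in Appendix B, and Proposition 3 in Appendix C.

*Proof of Theorem 1.* Round $\lambda$ to $\lambda^\circ\in(n^{-3}\mathbb Z)^p$. With high probability, samples from $q_\lambda$ and $q_{\lambda^\circ}$ built from the same Gaussian matrix differ by $O(n^{-3})$ in each coordinate. The density of $\nu_{\lambda^\circ}$ is bounded, by Lemma 1 a) below. Proposition 2 therefore shows that a sample from $q_\lambda$ is $\lambda^\circ$-regular with high probability. The diagonal entries of $S$ in the eigenbasis of $\Sigma$ show that, with high probability, $l_1\ge2\lambda_1/3$ and $l_p\le3\lambda_p/2$. So $\lambda^\circ$ lies on the grid, and Proposition 3 gives feasibility. Together with Proposition 2 a), it also gives c).

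Fix such an $l$ and a feasible $\mu$. Enlarge $K$ by a constant factor so that $l,\hat\lambda\in[1/K,K]^p$. A new sample from $q_{\hat\lambda}$ is $\hat\lambda$-regular with high probability. By Proposition 3 b), Proposition 1 applies to $\hat\lambda$ with $M=L^7$, $h=L^{19}/\sqrt n$ and $\varepsilon\le2\sqrt nL^{27}$. This proves a).

Proposition 3 b) with $\mu=\lambda^\circ$ shows that Proposition 1 also applies to $\lambda$. Thus $|\log f(\hat\lambda|l)-\log f(\lambda|l)|\le C\varepsilon$. By (3), $q_{\hat\lambda}\ge e^{-C\varepsilon}q_\lambda$ on the set $\|y-l\|_*\le13Mh$. This set has $P_\lambda$-probability at least $e^{-C\varepsilon}$, which proves b). $\square$

## 5. Likelihood comparison with other estimators

The IMMLE of [7] is the least-squares nonincreasing regression of

$$\tilde\lambda_i=l_i-\frac{l_i}n\sum_{j\ne i}\frac{l_j}{l_i-l_j}.$$

**Proposition 4. (The likelihood of $l$ and of the IMMLE)** *Let $\Sigma=I$ and $p/n\to\gamma\in(0,1)$. If $\lambda^0$ is $l$ or the IMMLE, then with probability tending to one*

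$$\log f(\lambda^0|l)\le\max_{\lambda'}\log f(\lambda'|l)-cn^2.$$

The proof is given in Appendix B.

## 6. Conclusions

For Gaussian data under (A), a linear program maximizes the exact marginal log-likelihood up to $\sqrt n(\log n)^{O(1)}$, with high probability. The argument uses convexity of $\log f$ in the data and needs no concavity in the parameter.

The theorem does not produce the exact maximizer or the value of the maximum. It does not cover arbitrary data, $p\ge n$, or unbounded condition numbers. The power of the logarithm has not been optimized, and we make no claim about performance at practical sample sizes. The scale $\sqrt n$ is natural, because a bounded interval can hold about $\sqrt n$ separately estimable eigenvalues, but we prove no lower bound.

## Appendix A

This appendix proves Proposition 2. We begin with properties of $\omega_\mu$. Parts a) and b) are analogues of Biane's estimates [8] for additive noise.

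**Lemma 1.** *Write $\omega=\omega_\mu(z)$, $v=\operatorname{Im}\omega$ and $Z'=Z_\mu'(\omega)$.*

*a) We have $|z/\omega-1|\le\sqrt\gamma$, $v\ge\eta$, $|Z'-1|\le1$, and*

$$\operatorname{Re}Z'=\frac\eta v+\frac{2v^2}n\int\frac{t^2\,d\mu(t)}{|\omega-t|^4}.$$

*b) We have $\operatorname{Re}\omega'\ge1/2$, $|\omega'|\le v/\eta$ and $|\omega''|\le\operatorname{Re}\omega'/\eta$. Consequently $\eta|\omega'(x+i\eta)|$ is nondecreasing in $\eta$, and*

$$|\omega'(z_1)/\omega'(z)-1|\le1/8\quad\text{if }|z_1-z|\le\eta/10.\tag{6}$$

*Also $\int_I|\omega'(x+i\eta)|\,dx\le CL$ for a fixed bounded interval $I$ and $1/n\le\eta\le1$.*

*c) In a gap, $\bar N_\mu(x)=\mu((\omega_\mu(x),\infty))$. If $0<u_1<u_2$, $\mu([u_1,u_2])=0$ and $Z_\mu(u_1)<Z_\mu(u_2)$, then $(Z_\mu(u_1),Z_\mu(u_2))$ is a gap on which $\bar N_\mu=\mu((u_2,\infty))$.*

*d) Let $\mu=\lambda$ and $M\ge1$. Let $I$ be an interval in a fixed compact subset of $(0,\infty)$, with $n\nu_\lambda(I)\le M$ and $|I|\ge CM/\sqrt n$. Then $I$ contains a gap of length $c|I|/M$.*

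*Proof.* The imaginary part of $Z_\mu(\omega)=z$ reads

$$\frac1n\int\frac{t^2\,d\mu(t)}{|\omega-t|^2}=1-\frac\eta v.\tag{7}$$

Also $z/\omega-1=n^{-1}\int t(\omega-t)^{-1}d\mu$ and $Z'=1-n^{-1}\int t^2(\omega-t)^{-2}d\mu$. Part a) follows from these identities and the Cauchy–Schwarz inequality.

Since $\omega'=1/Z'$, we get $\operatorname{Re}\omega'\ge1/2$. The next two bounds are the Schwarz–Pick lemma for $\omega$ and $i\omega'$. They give $|(\log\omega')'|\le1/\eta$, and hence the monotonicity and (6). The integral $\int_I\operatorname{Re}\omega'\,dx$ is an increment of $\operatorname{Re}\omega$, so it is bounded. Thus $\int_I|\omega''|\,dx\le C/\eta$, and integrating down from height 1 completes b).

For c), put

$$\Phi(w,z)=\frac1n\int\log(w-t)\,d\mu(t)+\Big(1-\frac pn\Big)\log w+\frac zw-1.$$

Then $\partial_w\Phi=(Z_\mu(w)-z)/w^2$. So $\Phi(\omega(z),z)$ and $\int\log(z-s)\,d\nu_\mu(s)$ both have derivative $1/\omega$, and their difference vanishes at infinity. Hence

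$$\pi\bar N_\mu(x)=n\operatorname{Im}\Phi(\omega(x),x).\tag{8}$$

This proves the first statement. On $[u_1,u_2]$ the function $Z_\mu'$ is concave, so it is positive on a single subinterval. The image of that subinterval contains $(Z_\mu(u_1),Z_\mu(u_2))$, which proves the second statement.

For d), let $E$ be the set of $x\in I$ with $\operatorname{Im}\omega(x)\le1/(2K\sqrt n)$. On $I\setminus E$ the density is at least $c/\sqrt n$, so $|E|\ge|I|/2$. Take $x\in E$ and put $u=\operatorname{Re}\omega(x)$, which is at least $c$ by a).

By (7), $|\omega(x)-\lambda_j|\ge1/(K\sqrt n)$ for all $j$. On the segment from $\omega(x)$ to $u$ these distances are at worst halved, so $|Z_\lambda'|\le5$ and $|Z_\lambda-x|\le C/\sqrt n$ there. Integrating $\partial_w\Phi$ along the segment and using (8), we see that $k(x)=\#\{j:\lambda_j>u\}$ is within $C$ of $\bar N_\lambda(x)$.

Thus $k$ takes at most $M+C$ values on $E$. It takes the same value at two points with $x_2-x_1\ge c|I|/M$. By b), the corresponding points satisfy $u_1<u_2$, and no $\lambda_j$ lies between them. By c), $(x_1+C/\sqrt n,\,x_2-C/\sqrt n)$ is a gap. $\square$

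For the rest of this appendix, $m=m_\lambda$, $\omega=\omega_\lambda$, $v=\operatorname{Im}\omega$ and $\Delta=m_l-m$. We take $0<\eta\le1$ and $x\in[x_0,x_1]$, where $0<x_0<x_1$ are constants. They are chosen so that $[2x_0,x_1-2]$ contains $\mathcal S_\lambda$ and, with high probability, all the $l_i$. Then $|m|\asymp|\omega|\asymp1$ and $\operatorname{Im}m\asymp v$.

*Proof of Proposition 2 a).* We use the method of stochastic characteristics [14, 24]. Let $\zeta=\sqrt z$ and

$$\alpha_1=\zeta m,\qquad\alpha_2=-\frac1n\sum_j\frac1{\zeta/\lambda_j+\alpha_1}.$$

The equation $Z_\lambda(\omega)=z$ says that $-1/\alpha_1=\zeta+\alpha_2$. Put

$$\sigma_1=\operatorname{Im}\alpha_1=\operatorname{Im}\zeta\int\frac{s+|z|}{|s-z|^2}\,d\nu_\lambda(s),\qquad\sigma_2=\operatorname{Im}(\zeta+\alpha_2)=\frac{\sigma_1}{|\alpha_1|^2}.$$

Then $\sigma_1\asymp\sigma_2\asymp v$ and $\operatorname{Im}\alpha_2>0$.

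Let $B_t$ be an $n\times p$ matrix of independent Brownian motions of variance $t/n$. For $0\le t\le1$ define

$$D_t=\begin{pmatrix}(\zeta+(1-t)\alpha_2)I&0\\0&\zeta\Lambda^{-1}+(1-t)\alpha_1I\end{pmatrix},\qquad G_t=\left[\begin{pmatrix}0&B_t\\B_t^T&0\end{pmatrix}-D_t\right]^{-1}.$$

Let $E_1,E_2$ be the block projections, $\langle\cdot\rangle=n^{-1}\operatorname{tr}$, and $g_a=\langle E_aG_t\rangle$. Then $g_a(0)=\alpha_a$. Also $g_1(1)=\zeta m_l(z)$, where $l$ is realized as the nonzero spectrum of $B_1\Lambda B_1^T$. Itô's formula gives

$$dg_a=dU_a+\Big[(g_2-\alpha_2)\langle E_aGE_1G\rangle+(g_1-\alpha_1)\langle E_aGE_2G\rangle+\tfrac1n\langle E_aG(E_1GE_2+E_2GE_1)G\rangle\Big]dt,$$

where $U_a$ is a martingale whose quadratic variation grows at rate at most $Cn^{-3}\|GE_aG\|_F^2$.

Let $\delta=\max_a|g_a-\alpha_a|/\sigma_a$, and stop the process if $\delta$ reaches $1/L$. With $\tau_t=\max(1-t,c\eta/v)$ we have $\operatorname{Im}D_t\succeq\tau_t(\sigma_2E_1+\sigma_1E_2)$. In particular $\|G\|\le C/(v\tau_t)$.

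Put $T_{ab}=n^{-1}\|E_aGE_b\|_F^2$. Since $G$ is symmetric, $|\langle E_aGE_bG\rangle|\le T_{ab}$. The identity $\operatorname{Im}G=G(\operatorname{Im}D_t)G^*$ gives

$$\sigma_2T_{a1}+\sigma_1T_{a2}\le\sigma_a(1+\delta)/\tau_t.$$

So the first two drift terms are together at most $\sigma_a\delta(1+\delta)/\tau_t$ in modulus, and the third is at most $C/(nv\tau_t^2)$. The quadratic variation up to time $t$ is at most $C/(nv\tau_t)^2$.

Suppose that $n\eta\operatorname{Im}m\ge C_1L^3$, so that $\tau_t\ge1/n$. Apply the exponential martingale inequality on dyadic ranges of $\tau_t$. With high probability, until the process stops,

$$\delta(t)\le\Big(1+\frac1L\Big)\int_0^t\frac{\delta(s)}{\tau_s}\,ds+\frac{CL}{nv^2\tau_t}.$$

Because $\exp\{(1+1/L)\int_s^t\tau^{-1}\}\le C\tau_s/\tau_t$, Gronwall's inequality gives $\delta(t)\le CL^2/(nv^2\tau_t)$. For $C_1$ large this is less than $1/L$, so the process never stops. Hence

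$$|\Delta(z)|\le\frac{CL^2}{n\eta}\qquad\text{if }n\eta\operatorname{Im}m(z)\ge C_1L^3.\tag{9}$$

A union bound over a polynomially fine net makes (9) simultaneous in $z$.

The function $n\eta\operatorname{Im}m$ increases with $\eta$. Let $z_x=x+i\eta_x$ be the point where it equals $C_1L^3$. Integrate the elementary inequality

$$\Big|\arg(z-s)-\frac{\eta(x-s)}{|z-s|^2}-\pi\mathbf 1_{s>x}\Big|\le\frac{C\eta^2}{|z-s|^2}$$

at $z=z_x$ against the empirical measure and against $\nu_\lambda$. By (9),

$$\pi(N_l(x)-\bar N_\lambda(x))=n\operatorname{Im}V(z_x)+O(L^3),$$

where $V$ is the difference of the two integrals of $\log(z-s)$, so that $V'=-\Delta$. Now integrate (9) along the path $z_x\to x+i\to x_1+i\to z_{x_1}$. Since both counts vanish at $x_1$, part a) follows. $\square$

By integration by parts, a) implies that for every $z\in\mathbb C_+$

$$|\Delta(z)|\le\frac{CL^3}{n\eta},\qquad|\Delta'(z)|\le\frac{CL^3}{n\eta^2}.\tag{10}$$

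*Proof of Proposition 2 b) and c).* Following the strategy of [13, 21], we compute expected counts with error $o(1)$. Write $T=\sum_j\lambda_j\xi_j\xi_j^T$, with independent $\xi_j\sim N(0,I_n/n)$, and put

$$b_j=1-\lambda_j\xi_j^T(T-z)^{-1}\xi_j,\qquad\beta_j=\frac1{1+\lambda_jm}=\frac\omega{\omega-\lambda_j}.$$

Direct calculation gives

$$\sum_j(b_j-\beta_j)=-nz\Delta,\qquad\frac1n\sum_j\lambda_j\beta_j^2=z-\omega Z'.$$

Gaussian integration by parts in $\xi_j$ gives $E(1-b_j)=\lambda_jE(m_lb_j+b_j'/n)$, that is,

$$Eb_j-\beta_j=-\lambda_j\beta_jE(\Delta b_j+b_j'/n).$$

Sum over $j$, using the two identities above and the derivative of the second. With $\psi=\frac12\log\omega'$ we obtain

$$nE\Delta-\psi'=\frac1{\omega Z'}\sum_j\lambda_j\beta_j\Big(E[\Delta(b_j-\beta_j)]+\frac1n(Eb_j-\beta_j)'\Big).\tag{11}$$

Let $\eta\ge\eta_0=L^3/\sqrt n$. We have $b_j=(1+\lambda_j\xi_j^TR_j\xi_j)^{-1}$, where $R_j$ is the resolvent of $T$ with its $j$th term removed. By (10) and interlacing, $|n^{-1}\operatorname{tr}R_j-m|\le CL^3/(n\eta)$. Hence $\|R_j\|_F^2=\operatorname{Im}\operatorname{tr}R_j/\eta\le Cnv/\eta$. The tail bound for Gaussian quadratic forms gives, with high probability,

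$$|\xi_j^TR_j\xi_j-m|\le\rho:=CL\sqrt{v/(n\eta)}.$$

Lemma 1 a) and (7) give

$$\frac1n\sum_j|\beta_j|^2\le C,\qquad\frac1n\sum_j|\beta_j|^4\le\frac{C|Z'|}{v^2},\qquad\frac\eta v\le|Z'|\le2.$$

Therefore $|\beta_j|\rho\le CL(n\eta^2)^{-1/4}=o(1)$, and so $|b_j-\beta_j|\le C|\beta_j|^2\rho$.

The exceptional event contributes negligibly to expectations, because $|\Delta|\le2/\eta$ and $|b_j|\le1+K\|\xi_j\|^2/\eta$. On the disc of radius $\eta/2$ about $z$, both $v$ and $|\beta_j|$ change by bounded factors, by the Schwarz–Pick lemma. Cauchy's estimate then gives $|(Eb_j-\beta_j)'|\le C|\beta_j|^2\rho/\eta$. Since $n^{-1}\sum_j|\beta_j|^3\le C|Z'|^{1/2}/v$, equation (11) yields

$$|nE\Delta-\psi'|\le\frac{CL^3\rho}{\eta v|Z'|^{1/2}}\le\frac{CL^4}{\sqrt n\,\eta^2}\qquad(\eta\ge\eta_0).\tag{12}$$

For $\eta<\eta_0$ the left side is at most $CL^3/\eta$, by (10) and Lemma 1 b).

Let $d=L^7/\sqrt n$, and let $[s,s+d/4]\subset[x_0,x_1-1]$ be a gap. On it $\bar N_\lambda$ equals an integer $k$, by Lemma 1 c). Choose a smooth $\varphi$ that rises from 0 to 1 on this interval, falls back to 0 on $[x_1-1,x_1]$, and is constant elsewhere, with $\int|\varphi''|\le C/d$.

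Put $\tilde\varphi=(\varphi(x)+i\eta\varphi'(x))\vartheta(\eta)$, where $\vartheta$ is a smooth cutoff equal to 1 on $[0,1/2]$ and to 0 beyond 1. For analytic $F=O(1/\eta)$, Stokes' theorem gives

$$\frac2\pi\operatorname{Re}\int_{\mathbb C_+}\bar\partial\tilde\varphi\,F=\lim_{\eta\downarrow0}\frac1\pi\operatorname{Im}\int\tilde\varphi F\,dx.$$

For $F=n\Delta$ the right side is $\sum_i\varphi(l_i)-k$. For $F=\psi'$ it is $-\pi^{-1}\int\varphi'\operatorname{Im}\psi=0$, because $\psi$ is real in gaps. Thus (12) and the bound following it give

$$\Big|E\sum_i\varphi(l_i)-k\Big|\le\frac Cd\Big(L^3\eta_0+\frac{L^5}{\sqrt n}\Big)=o(1).$$

In particular, $EN_l(s+d/4)\le k+o(1)$ and $EN_l(s)\ge k-o(1)$.

Each $\sqrt{l_i}$ is a $\sqrt{K/n}$-Lipschitz function of a standard Gaussian matrix. So with high probability every $l_i$ is within $d/8$ of its median $\bar l_i$. Let $x\in[2x_0,x_1-2]$ satisfy $\operatorname{dist}(x,\mathcal S_\lambda)\ge d$, and put $k=\bar N_\lambda(x)$. Taking $s=x-d/2$ forces $\bar l_{k+1}\le x-d/8$ if $k<p$. Taking $s=x+d/2$ forces $\bar l_k\ge x+3d/8$ if $k>0$. These statements are deterministic, so with high probability $N_l(x)=\bar N_\lambda(x)$ for all such $x$ at once. For $x\notin[2x_0,x_1-2]$ the equality is trivial. This proves b).

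For c), suppose that $s\in\mathcal S_\lambda$ has no sample eigenvalue within $C_2L^3d$. By a), the intervals of that length on either side of $s$ have $n\nu_\lambda$-mass at most $CL^3$. For $C_2$ large, Lemma 1 d) gives a gap of length $2d$ in each. By b), $\bar N_\lambda$ takes the same value at the two midpoints. This contradicts $s\in\mathcal S_\lambda$. $\square$

## Appendix B

This appendix contains the two proofs that involve the likelihood.

*Proof of Proposition 1.* Let $\mathcal A_0$ be the set of $y$ that are $(M,h)$-close to $l$ and satisfy Proposition 2 a). Then $P_\lambda(\mathcal A_0)\ge1/3$. We move part of $\mathcal A_0$ into the ball $\mathcal B=\{y:\|y-l\|_*\le13Mh\}$ and bound the loss of probability.

*Step 1: the map.* For integers $b$, let $\chi_b(x)=\cos^2(\pi(x-bh)/(2h))$ if $|x-bh|\le h$, and $\chi_b(x)=0$ otherwise. These functions sum to one. For $y\in\mathcal A_0$ put

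$$n_b=\sum_i\chi_b(y_i),\qquad c_b=\frac1{n_b}\sum_i\chi_b(y_i)(l_i-y_i),\qquad W_b=\sum_i\chi_b(y_i)|l_i-y_i|,$$

with $c_b=0$ if $n_b=0$. Only the $O(1/h)$ indices with $bh\in[1/(2K),2K]$ matter.

Almost every point $x$ lies between $y_i$ and $l_i$ for exactly $|N_y(x)-N_l(x)|$ indices $i$. Hence $W_b\le3Mh$, and

$$|c_b|\le h/10,\qquad n_bc_b^2\le Ch^2\min(M,M^2/n_b).\tag{13}$$

The sum $\sum_{i\le k}\chi_b(y_i)(l_i-y_i-c_b)$ vanishes unless $\chi_b(y_k)>0$. That happens for at most two values of $b$, and then the sum is at most $2W_b$ in modulus.

Round each $c_b$ toward zero to a multiple of $n^{-2}$, which preserves (13), and let $g=\sum_bc_b\chi_b$. Then $|g'|\le1/2$, and $y+g(y)\in\mathcal B$, where $g$ acts on each coordinate. There are at most $e^{CL/h}$ possible functions $g$. One of them therefore arises on a set $\mathcal A\subset\mathcal A_0$ with $P_\lambda(\mathcal A)\ge e^{-CL/h}$. Fix this $g$.

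*Step 2: its size.* Let $g[x,x']$ denote the divided difference, equal to $g'(x)$ when $x=x'$. We claim that for $y\in\mathcal A$

$$n\sum_ig(y_i)^2+\sum_{i,j}g[y_i,y_j]^2\le C\varepsilon.\tag{14}$$

The first term is at most $n\sum_bn_bc_b^2\le CnMh$.

For the second, note that $\sqrt{\chi_b}$ is bounded by 1 and is $C/h$-Lipschitz. Hence

$$\chi_b[x,x']^2\le C\,\frac{\chi_b(x)+\chi_b(x')}{h^2+(x-x')^2}.$$

At most four indices $b$ contribute to each $g[x,x']$. With $z_b=bh+ih$ and $\kappa_b=\sum_jh^2/|y_j-z_b|^2$, it follows from (13) that

$$\sum_{i,j}g[y_i,y_j]^2\le C\sum_b\kappa_b\min(M,M^2/n_b).$$

Write $m=m_\lambda$ and $J_b=[bh-h/2,bh+h/2]$. Splitting the Poisson integral at $J_b$ gives

$$\operatorname{Im}m(bh+ih/10)\le\frac{10}h\nu_\lambda(J_b)+\frac12\operatorname{Im}m(z_b).$$

By Lemma 1 b), the left side is at least $\operatorname{Im}m(z_b)-Ch|\omega_\lambda'(z_b)|$. By (10), $\kappa_b\le nh\operatorname{Im}m(z_b)+CM$. By Proposition 2 a), $n\nu_\lambda(J_b)\le2n_b+CM$. Together these give

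$$\kappa_b\le C\big(n_b+M+nh^2|\omega_\lambda'(z_b)|\big).$$

Finally, $\sum_bh|\omega_\lambda'(z_b)|\le CL$ by Lemma 1 b). This proves (14).

*Step 3: the change of variables.* The maps $\phi_\pm(y)=y\pm g(y)$ are injective and preserve order. Their Jacobians are $J_\pm=\prod_i(1\pm g'(y_i))$. Convexity of $\log f$ in the data gives $f(\lambda|\phi_+y)f(\lambda|\phi_-y)\ge f(\lambda|y)^2$. By (2) and (14), on $\mathcal A$,

$$\frac{q_\lambda(\phi_+y)J_+\;q_\lambda(\phi_-y)J_-}{q_\lambda(y)^2}\ge\prod_i\Big(1-\frac{g(y_i)^2}{y_i^2}\Big)^{(n-p-1)/2}\prod_{i\le j}\big(1-g[y_i,y_j]^2\big)\ge e^{-C\varepsilon}.$$

The Cauchy–Schwarz inequality now gives

$$P_\lambda(\phi_+\mathcal A)\,P_\lambda(\phi_-\mathcal A)\ge e^{-C\varepsilon}P_\lambda(\mathcal A)^2.$$

Since $P_\lambda(\phi_-\mathcal A)\le1$, $\phi_+\mathcal A\subset\mathcal B$ and $L/h\le\varepsilon$, this proves a).

Let $\lambda'\in[l_p,l_1]^p$ maximize $f(\cdot|l)$. By (3), applied to both $\lambda$ and $\lambda'$,

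$$1\ge P_{\lambda'}(\mathcal B)\ge\frac{f(\lambda'|l)}{f(\lambda|l)}\,e^{-26KnMh}\,P_\lambda(\mathcal B).$$

Together with a), this proves b). $\square$

*Proof of Proposition 4.* The entries of $l$ have mean tending to 1 and variance tending to $\gamma$. The IMMLE has the same mean and lies in $[l_p,l_1]^p$ [7, Proposition 1]. It is the projection of $\tilde\lambda$ onto a convex cone containing $l$. Hence

$$\sum_i\lambda_i^0l_i\ge\sum_i\tilde\lambda_il_i=\sum_il_i^2-\frac1n\sum_{i<j}l_il_j.$$

Its covariance with $l$ is therefore at least $\gamma/2-o(1)$, so its variance is at least $\gamma/4-o(1)$. The same bound holds for $\lambda^0=l$.

Condition on $l$, and put $V(y)=p^{-1}\sum_i\min(y_i,25)^2$. Then $V(l)=1+\gamma+o(1)$. The second moment of the Wishart distribution, with a negligible truncation error, gives $E_{\lambda^0}V\ge1+5\gamma/4-o(1)$. Moreover, $V$ is a $C/n$-Lipschitz function of the underlying standard Gaussian matrix.

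Let $\mathcal B=\{y:\sum_i|y_i-l_i|\le\delta p\}$. For small $\delta$, Gaussian concentration gives $P_{\lambda^0}(\mathcal B)\le e^{-c_1n^2}$, with $c_1$ independent of $\delta$. Under $\Sigma=I$, the set $\mathcal B$ has probability at least $1/2$, by the Marčenko–Pastur theorem. By (3),

$$\log f(\lambda^0|l)-\log f((1,\dots,1)|l)\le-c_1n^2+C\delta n^2+\log2.$$

Choose $\delta$ small. $\square$

## Appendix C

This appendix proves Proposition 3. All measures in the program are supported in a fixed compact subset of $(0,\infty)$, so Lemma 1 applies to them. The bounds (10) hold because $l$ is $\lambda$-regular.

*Step 1: $\lambda$ satisfies (4).* Let $z\in\mathcal Z$, so that $r(z)\le\eta/L$. By (10), $|m_l'|\asymp|m_\lambda'|\asymp|\omega_\lambda'|$. Since $|\omega_\lambda'|\le C/\eta$, we have $n\eta\ge cL^5$. Then (10) gives

$$|\omega_l(z)-\omega_\lambda(z)|\le\frac{CL^3}{n\eta}\le\frac CL\,r(z)|\omega_\lambda'(z)|.\tag{15}$$

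By (6) and Rouché's theorem, $\omega_l(z)=\omega_\lambda(z_1)$ for some $z_1$ with $|z_1-z|\le r(z)$. Thus $Z_\lambda(\omega_l(z))=z_1$, which gives (4).

*Step 2: $\lambda$ satisfies (5).* Let $k$ be wide and $J=[l_{k+1}+D/2,\,l_k-D/2]$. By regularity property c), $J$ is a gap of $\nu_\lambda$. By property b) at its midpoint, $\bar N_\lambda=N_l=k$ on $J$.

For $x=l_{k+1}+D$ or $x=l_k-D$, integration by parts now gives $|m_l(x)-m_\lambda(x)|\le CL^3/(nD)=o(D)$. Since $\omega_\lambda'\ge1/2$ on $J$, we have $\omega_l(x)=\omega_\lambda(\tilde x)$ with $|\tilde x-x|=o(D)$. This gives both inequalities in (5), and it shows that $u_k^->0$ and $u_k^+-u_k^-\ge D$. The interval $\omega_\lambda(J)$ contains no $\lambda_j$, and Lemma 1 c) gives the equality in (5).

*Step 3: the counts of a feasible $\mu$.* For $z\in\mathcal Z$ put $z^*=Z_\mu(\omega_l(z))$. Then $|z^*-z|\le2r(z)\le2\eta/L$. Both $z^*$ and $\omega_l(z)$ lie in $\mathbb C_+$, so uniqueness gives $\omega_\mu(z^*)=\omega_l(z)$.

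Fix a lattice abscissa $x\in[l_p/2,10l_1]$. By Lemma 1 b), $n\eta^2|\omega_\lambda'(x+i\eta)|$ increases with $\eta$, and it equals $L^6$ at some $\eta_1\in(1/n,1)$. By (10), all lattice points above $x$ with $\eta_1\le\eta\le2$ belong to $\mathcal Z$.

Let $z$ be such a point with $\eta\le1$, and let $w$ be the lattice point nearest to $z+i\eta/20$. By (6) and (15),

$$c\eta|\omega_\mu'(z)|\le|\omega_\mu(w^*)-\omega_\mu(z^*)|=|\omega_l(w)-\omega_l(z)|\le C\eta|\omega_\lambda'(z)|.$$

It follows that $|\omega_\mu(z)-\omega_l(z)|\le Cr(z)|\omega_\lambda'(z)|$. Therefore

$$|\omega_\mu'(z)|\le C|\omega_\lambda'(z)|,\qquad|\omega_\mu(z)-\omega_\lambda(z)|\le\frac{CL^4}{n\eta}.\tag{16}$$

By Lemma 1 b), these bounds persist within distance $n^{-3}$ of $z$.

Below $\eta_1$ we use the monotonicity of $\eta|\omega'|$. For both $\omega=\omega_\lambda$ and $\omega=\omega_\mu$ it gives

$$\int_0^{\eta_1}|\omega(x+i\eta)-\omega(x+i\eta_1)|\,d\eta\le\eta_1^2|\omega'(x+i\eta_1)|\le\frac{CL^6}n.$$

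Together with (16), this shows that $\int_0^1|m_\mu-m_\lambda|(x+i\eta)\,d\eta\le CL^6/n$.

Take a lattice abscissa $x'\in(8l_1,10l_1]$, which lies beyond both supports. Integrate $m_\mu-m_\lambda$ along $x\to x+i\to x'+i\to x'$ and take imaginary parts. We obtain $|\bar N_\mu(x)-\bar N_\lambda(x)|\le CL^6$. The densities are bounded, and the counts are monotone with values in $[0,p]$. Hence

$$\sup_{x>0}|\bar N_\mu(x)-N_l(x)|\le CL^6.$$

*Step 4: rounding.* The distribution functions of the measures $\mu$ and $\hat\lambda$ differ by at most 1. We claim that $|\bar N_\mu-\bar N_{\hat\lambda}|\le1$.

To see this, use the quantiles of the two measures as population spectra in dimension $Rp$, with $Rn$ degrees of freedom. Each ordered spectrum is dominated by the other after a shift of $R+1$ indices. After relabeling the vectors $\xi_j$, each matrix $\sum_j\lambda_j\xi_j\xi_j^T$ is thus dominated by the other plus a matrix of rank at most $R+1$. The expected counts therefore differ by at most $R+1$. Divide by $R$ and let $R\to\infty$. This proves the claim, and hence a).

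Let $k$ be wide. The mass of $\mu$ above $u_k^+$ is an integer, so no unit piece straddles $[u_k^-,u_k^+]$. Consider $t\mapsto tu/(u-t)$ with $u=u_k^-$. It is convex for $t<u_k^-$, so averaging the lower pieces does not increase its integral. For $t>u_k^+$ it is monotone with oscillation at most $C/D$. Hence

$$Z_{\hat\lambda}(u_k^-)\le Z_\mu(u_k^-)+\frac C{nD}.$$

In the same way, using concavity above $u_k^+$, we get $Z_{\hat\lambda}(u_k^+)\ge Z_\mu(u_k^+)-C/(nD)$. By (5) and Lemma 1 c), the interval $(l_{k+1}+5D/2,\ l_k-5D/2)$ is a gap of $\nu_{\hat\lambda}$ on which $\bar N_{\hat\lambda}=k$.

*Step 5: closeness.* Let $y$ be $\hat\lambda$-regular. By a), $|N_y-N_l|\le M:=L^7$ everywhere. By Step 4 and regularity property b), $N_y=k$ on $[l_{k+1}+3D,\ l_k-3D]$ for every wide $k$.

The indices $0$ and $p$ are wide. Given $i$, let $k$ be the largest wide index below $i$. If $i-M>k$, then

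$$y_i\le l_{i-M}\le l_i+6DM.$$

Otherwise,

$$y_i\le y_{k+1}\le l_{k+1}+3D\le l_i+6DM+3D.$$

The lower bound is symmetric. Thus $\max_i|y_i-l_i|\le9DM\le L^{19}/(10\sqrt n)$, which proves b). $\square$
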